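# The obstacle problem for water tanks: sensitivity at every volume for generic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a loaded membrane that holds a given volume of water above a rigid obstacle. Bonnans, Bessi Fourati and Smaoui expanded the minimal energy to second order, and the solutions to first order, with respect to the volume. They assumed a second-order sufficient condition and two uniqueness properties. We remove the three assumptions for generic data, at all volumes simultaneously. The domain is a bounded Lipschitz domain in dimension one or two, and the obstacle is only measurable. If the specific weight of the liquid avoids a countable set, then for a residual set of loads and for every volume, all local solutions satisfy a strong second-order condition, there are at most two global solutions, and both expansions hold. For the remaining specific weights, the same is true outside a set of volumes of Hausdorff dimension zero.

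**Résumé**

On considère une membrane chargée qui retient un volume d'eau donné au-dessus d'un obstacle mesurable, en dimension un ou deux. Si le poids spécifique du liquide évite un ensemble dénombrable, alors, pour un ensemble résiduel de charges et pour tout volume, les solutions locales vérifient une condition forte du second ordre, il existe au plus deux solutions globales, et les développements de Bonnans, Bessi Fourati et Smaoui sont valables. Pour les autres poids spécifiques, cela reste vrai hors d'un ensemble de volumes de dimension de Hausdorff nulle.

*Keywords:* Obstacle problem; Nonconvex variational problems; Sensitivity analysis; Second-order conditions; Generic properties

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2\}$, be a bounded, connected Lipschitz domain. An obstacle is a measurable function $\Phi:\Omega\to\mathbb R\cup\{+\infty\}$ for which
$$K:=\{v\in H_0^1(\Omega);\ v\le\Phi\ \text{a.e.}\}$$
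is nonempty. A membrane with downward displacement $v\in K$ carries a load $f\in L^2(\Omega)$ and a volume $L>0$ of water. The height $h=h(v,L)$ of the water is determined by $\int_\Omega(v-h)_+=L$. The equilibrium problem is
$$\operatorname*{Min}_{v\in K}\ F(v,f,L):=\frac12\int_\Omega|\nabla v|^2-\int_\Omega fv-\frac\rho2\int_\Omega(v-h)_+^2-\rho hL,\tag{$P_{f,L}$}$$
where $\rho>0$ is the specific weight of the liquid, in units in which the tension of the membrane equals one.

This nonconvex problem is due to Bonnans, Bessi Fourati and Smaoui [6]. Building on the work of Mignot [13] and Haraux [11], they obtained one-sided expansions of the value and of the solutions with respect to $L$ [6, Theorem 8.1]. Their theorem requires that the solution of extremal height be unique, that it satisfy the second-order sufficient condition, and that a nonconvex tangent problem have a unique solution. These hypotheses concern the unknown solution. The later abstract theory of Christof and Wachsmuth [7] also starts from hypotheses of this kind, namely a Lipschitz estimate and uniqueness for the linearized problem.

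It is natural to ask whether such hypotheses are generic. In finite dimension, they hold for almost every linear perturbation in several settings; see Bolte, Daniilidis and Lewis [5], and Drusvyatskiy, Ioffe and Lewis [8]. Such statements leave room for exceptional volumes during the filling of the tank. All values of a scalar parameter are covered by Jongen, Jonker and Twilt [12], for $C^3$ data and finitely many variables and constraints. For smooth elliptic equations, transversality arguments go back to Saut and Temam [15]. Without load and obstacle, our optimality system is the plasma problem of Temam [18] and Berestycki and Brézis [4]. Bartolucci, Hu, Jevnikar and Yang [3] study problems of that type on generic domains, for solutions without free boundary. These methods do not apply directly here, since $F$ is not twice differentiable and the contact set has no regularity.

Our main result is Theorem 8.2. For any $\Omega$ and $\Phi$, for all $\rho$ outside a countable set, and for a residual set of loads, the expansions of [6] hold at *every* volume. Moreover, the solution is unique and locally Lipschitz in $L$, except at isolated volumes where exactly two solutions coexist. For the remaining values of $\rho$ and a residual set of loads, the expansions hold outside a set of volumes of Hausdorff dimension zero. Two examples show that this description of the solutions can fail for a special load or a special $\rho$.

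The proof replaces smoothness by order. An equilibrium becomes less stable when the wet region grows and the contact region shrinks. We construct finite-dimensional families of loads in which both changes occur along an open cone of directions. Apart from a resonant case, this confines degenerate local solutions to Lipschitz hypersurfaces. A lemma of Sard type then uses minimality to gain one more codimension. Monotonicity of contact sets was used by Rauls and Ulbrich [14] to compute generalized derivatives, and monotone families are basic to the generic regularity theory of Figalli, Ros-Oton and Serra [9].

## 2. Setting and known results

Set $V:=H_0^1(\Omega)$, $a(v,w):=\int\nabla v\cdot\nabla w$ and $\|v\|^2:=a(v,v)$. Integrals are over $\Omega$ unless otherwise indicated, $|\cdot|_p$ is the norm of $L^p=L^p(\Omega)$, and $w_\pm:=\max(\pm w,0)$. We write $g=g(v,L):=(v-h(v,L))_+$, and
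$$\operatorname{var}_D(z):=\min_{c\in\mathbb R}\int_D(z-c)^2,\qquad \mu(\Omega):=\min\{\|z\|^2;\ z\in V,\ \operatorname{var}_\Omega(z)=1\}.$$
A set is *residual* if it contains a countable intersection of open dense sets.

Replacing $\Phi$ by the supremum of a dense sequence in $K$ does not change $K$. Since $K$ is stable under maxima, we may thus assume that
$$\Phi_j\uparrow\Phi\ \text{ a.e., for some sequence }\Phi_j\in K.\tag{1}$$

The value of $(P_{f,L})$ is denoted by $\operatorname{val}(f,L)$. *Solution* means global solution, and local solutions refer to the norm of $V$. A point $v\in K$ is *stationary* if $\lambda:=f+\rho g+\Delta v$ belongs to the normal cone $N_K(v)$. Its critical cone is $\mathcal C:=T_K(v)\cap\lambda^\perp$, where $T_K(v)$ is the tangent cone, and we set
$$Q(z,\ell):=\|z\|^2-\rho\min_{c\in\mathbb R}\Big\{\int_{\{v>h\}}(z-c)^2+\int_{\{v=h\}}(z-c)_+^2+2\ell c\Big\}.\tag{2}$$
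The tangent problems at $v$ are
$$\operatorname*{Min}_{z\in\mathcal C}\ Q(z,\pm1).\tag{$SP_\pm$}$$

We use the following facts from [6, Lemma 2.2, Proposition 3.2, Sections 4, 7 and 8]. They are stated there for $\rho=1$, to which the general case reduces by dilating $\Omega$ by the factor $\sqrt\rho$. The minimizing $c$ in (2) is the derivative $\delta h$ of [6, (6)], so that (2) agrees with [6, (46)].

**(F1)** The function $h$ is locally Lipschitz on $L^2\times(0,\infty)$. The cost $F$ is $C^1$, with $D_vF=-\Delta v-f-\rho g$, $D_fF=-v$ and $D_LF=-\rho h$.

**(F2)** Solutions exist. If $(f_k,L_k)\to(f,L)$ with $L>0$, any sequence of corresponding solutions has a subsequence converging in $V$ to a solution of $(P_{f,L})$.

**(F3)** A local solution is stationary and satisfies $Q(\cdot,0)\ge0$ on $\mathcal C$.

**(F4)** Fix a sign. Assume that there is a unique solution $v^\pm$ with largest (sign $+$) or smallest (sign $-$) height $h^\pm$, that $Q(\cdot,0)>0$ on $\mathcal C\setminus\{0\}$ at $v^\pm$, and that $(SP_\pm)$ at $v^\pm$ has a unique solution $z^\pm$. Then, as $\pm\ell\downarrow0$, the value and the solutions $v_{L+\ell}$ of $(P_{f,L+\ell})$ satisfy
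$$\operatorname{val}(f,L+\ell)=\operatorname{val}(f,L)-\rho h^\pm\ell+\tfrac12\operatorname{val}(SP_\pm)\,\ell^2+o(\ell^2),\tag{3}$$
$$v_{L+\ell}=v^\pm+|\ell|z^\pm+o(\ell)\quad\text{in }V.\tag{4}$$

**Definition 2.1.** A stationary point is *nondegenerate* if
$$\|z\|^2>\rho\operatorname{var}_{\{v\ge h\}}(z)\quad\text{for all }z\in V\setminus\{0\}\text{ such that }\langle\lambda,|z|\rangle=0.$$
The pair $(f,L)$ is *simple* if $(P_{f,L})$ has either one solution or two solutions with different heights, and each solution is nondegenerate.

## 3. States and their comparison

It is convenient to take the total force $x=f+\rho g$ as an unknown. For $s=(x,h)\in L^2\times\mathbb R$, let $v$ be the minimizer of $\frac12\|v\|^2-\int xv$ over $K$, and set
$$\lambda:=x+\Delta v,\quad u:=v-h,\quad g:=u_+,\quad L:=\int g,\quad f:=x-\rho g.$$
We call $s$ a *state* if $L>0$. The states with load $f$ and volume $L$ correspond exactly to the stationary points of $(P_{f,L})$. For two states $s,s'$ we write $\delta v:=v'-v$, $\delta x:=x'-x$, and so on.

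The multiplier $\lambda\in N_K(v)$ is nonnegative, and hence
$$\langle\lambda,w\rangle=0\quad\text{whenever }w\ge0\text{ and }v+w\in K.\tag{5}$$
We associate with $s$ two closed subspaces of $V$ and two wet regions,
$$V_0(s):=T_K(v)\cap(-T_K(v)),\qquad V_1(s):=\{z\in V;\ \langle\lambda,|z|\rangle=0\},$$
$$D_0(s):=\{u>0\},\qquad D_1(s):=\{u\ge0\},$$
as well as the numbers
$$\kappa_i(s):=\max\{\operatorname{var}_{D_i(s)}(z);\ z\in V_i(s),\ \|z\|\le1\},\qquad i=0,1.$$
These objects do not depend on $\rho$. A state is nondegenerate if and only if $\rho\kappa_1(s)<1$.

**Lemma 3.1.** (i) *We have $V_0(s)\subset\mathcal C\subset V_1(s)$. If $s_k\to s$, $z_k\in V_1(s_k)$ and $z_k\rightharpoonup z$ in $V$, then $z\in V_1(s)$.*

(ii) *For any two states, $(\delta v)_+\in V_1(s)$, $(\delta v)_-\in V_1(s')$, and*
$$\|(\delta v)_+\|^2\le\int\delta x\,(\delta v)_+,\qquad \|\delta v\|^2\le\int\delta x\,\delta v,\tag{6}$$
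$$|\delta v|_\infty^2\le C|\delta x|_2\|\delta v\|,\tag{7}$$
*where $C$ depends only on $\Omega$. In particular, $\|\delta v\|+|\delta v|_\infty\le C|\delta x|_2$.*

**Proof.** We start with (ii). For $t\ge0$ let $w_t:=(\delta v-t)_+$. By (5), $\langle\lambda,w_t\rangle=0$, while $\langle\lambda',w_t\rangle\ge0$. Therefore $\|w_t\|^2\le\int\delta x\,w_t$. Taking $t=0$, and then exchanging the states, gives the inclusions and (6).

For (7) we use Stampacchia's truncation method [17]. Let $m(t):=\operatorname{meas}\{\delta v>t\}$ and $I(t):=|w_t|_1$. The inclusion $V\subset L^8$ and Hölder's inequality give $I\le Am^{5/4}$, with $A=C|\delta x|_2$. Since $I'=-m$ a.e., we have $(I^{1/5})'\le-\frac15A^{-4/5}$ as long as $I>0$. Hence, for all $t>0$,
$$\operatorname{ess\,sup}\delta v\le t+5Am(t)^{1/4}\le t+5A|\delta v|_4/t.$$
Minimizing over $t$ and exchanging the states proves (7).

(i) The first inclusion holds because $\lambda\le0$ on $T_K(v)$. By (5) and continuity, $\langle\lambda,z_+\rangle=0$ for all $z\in T_K(v)$. Since $|z|=2z_+-z$, the second inclusion follows. Finally, $\lambda_k\to\lambda$ strongly in $H^{-1}(\Omega)$ by (ii), and $|z_k|\rightharpoonup|z|$ in $V$. □

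We write $s\prec s'$ if, for some constant $\eta>0$,
$$x'\le x-\eta\quad\text{and}\quad u'\ge u+\eta\quad\text{a.e.}$$
By Lemma 3.1, this relation persists under perturbations of the two states that are small in $L^\infty\times\mathbb R$.

**Lemma 3.2.** (i) *The function $\kappa_1$ is upper semicontinuous, and $\kappa_0\le\kappa_1$. A local solution satisfies $\rho\kappa_0\le1$.*

(ii) *If $s\prec s'$, then $V_1(s)\subset V_0(s')$, $D_1(s)\subset D_0(s')$, and $\kappa_1(s)\le\kappa_0(s')$.*

**Proof.** (i) Let $s_k\to s$, and let $z_k$ attain $\kappa_1(s_k)$. Along a subsequence, $z_k$ converges weakly in $V$ and strongly in $L^2$ to some $z\in V_1(s)$ with $\|z\|\le1$. Since $u_k\to u$ uniformly, for every $c$ we have
$$\limsup_k\int_{D_1(s_k)}(z_k-c)^2\le\int_{D_1(s)}(z-c)^2.$$
This proves semicontinuity. The other statements follow from Lemma 3.1(i), (F3), and $Q(z,0)\le\|z\|^2-\rho\operatorname{var}_{D_0(s)}(z)$.

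(ii) Only the first inclusion needs a proof. By (6), $w:=v-v'\ge0$. Given $z\in V_1(s)$, let $\theta_k:=(|z|-kw)_+$. Then $\langle\lambda,\theta_k\rangle=0$, so $a(w,\theta_k)\ge\eta|\theta_k|_1$, and
$$\|\theta_k\|^2=a(|z|-kw,\theta_k)\le\|z\|\,\|\theta_k\|-k\eta|\theta_k|_1.$$
Thus $\theta_k\rightharpoonup0$ in $V$. Now $|z|-\theta_k\le kw$, so $|z|-\theta_k\in T_K(v')$. This cone is weakly closed and is stable under subtraction of nonnegative functions. It therefore contains $|z|$, $z$ and $-z$. □

A pair $s\prec s'$ is called *resonant* if $\rho\kappa_1(s)\ge1\ge\rho\kappa_0(s')$.

**Lemma 3.3.** *Let $s\prec s'$ be resonant.*

(i) *There exist $z\in V$ and $c\in\mathbb R$, with $\rho|z|_2^2\ge\|z\|^2=1$, such that every state with $s\prec s''\prec s'$ satisfies*
$$\rho\kappa_1(s'')=1,\qquad \int(f''-f)z+\rho c(L''-L)=0.\tag{8}$$

(ii) *If $\Phi=+\infty$, then $\rho=\mu(\Omega)$.*

**Proof.** (i) Lemma 3.2 gives $\kappa_1(s)=\kappa_1(s'')=\kappa_0(s')=1/\rho$. Let $z$ attain $\kappa_1(s)$, and let $c$ be its mean over $D_0(s')$. Then
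$$\frac1\rho\le\int_{D_1(s)}(z-c)^2\le\int_{D_0(s')}(z-c)^2\le\frac1\rho.$$
Hence $z=c$ a.e. on $D_0(s')\setminus D_1(s)$, and $z$ also attains $\kappa_0(s')$. Its Euler equation reads
$$a(z,w)=\rho\int_{D_1(s)}(z-c)w\quad\text{for all }w\in V_0(s'),\qquad \int_{D_1(s)}(z-c)=0.\tag{9}$$
We have $v-v''=(v-v'')_+\in V_1(s'')\subset V_0(s')$ and $\langle\lambda,z\rangle=\langle\lambda'',z\rangle=0$. Therefore
$$\int(x''-x)z=a(v''-v,z)=\rho\int_{D_1(s)}(z-c)(u''-u)=\rho\int(z-c)(g''-g).$$
The last equality holds because $g''-g=u''-u$ on $D_1(s)$, while $(z-c)(g''-g)=0$ elsewhere. This is the second relation in (8).

(ii) Here $V_0(s')=V$, the function $u$ is continuous in $\Omega$, and $-\Delta(z-c)=\rho\chi_{D_1(s)}(z-c)$. If $u$ took a negative value, $z-c$ would vanish on the nonempty open set $\{-\eta<u<0\}$. Unique continuation would give $z\equiv c$, which is impossible for a nonzero element of $V$. Thus $D_1(s)=\Omega$ and $\kappa_1(s)=1/\mu(\Omega)$. □

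## 4. Nondegenerate solutions

**Lemma 4.1.** *Near a nondegenerate state $\bar s$, any two states satisfy $\|\delta v\|\le C(|\delta f|_2+|\delta L|)$.*

**Proof.** Otherwise there are pairs of states converging to $\bar s$ with $t_k:=\|\delta v_k\|>0$ and $|\delta f_k|_2+|\delta L_k|=o(t_k)$. By (F1), $\delta h_k=O(t_k)$. We may assume that $\delta v_k/t_k\rightharpoonup w$ in $V$ and $\delta g_k/t_k\rightharpoonup\gamma$ in $L^2$. Lemma 3.1 shows that $w\in V_1(\bar s)$ and that $\gamma$ vanishes outside $D_1(\bar s)$. Also, $\int\gamma=0$. The pointwise inequality
$$(\delta g)^2\le\delta g\,(\delta v-\delta h)\tag{10}$$
gives in the limit
$$|\gamma|_2^2\le\int\gamma w\le|\gamma|_2\operatorname{var}_{D_1(\bar s)}(w)^{1/2}.$$
Thus $\int\gamma w\le\kappa_1(\bar s)<1/\rho$. But (6), divided by $t_k^2$, gives $1\le\rho\int\gamma w$. □

Let $\mathcal N$ be the set of pairs $(f,L)$ for which all solutions are nondegenerate. It is open, by (F2) and Lemma 3.2(i).

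**Proposition 4.2.** (i) *If $(\bar f,\bar L)\in\mathcal N$, then $(P_{\bar f,\bar L})$ has finitely many solutions $\bar v_1,\dots,\bar v_m$. They extend to Lipschitz maps $v_i(f,L)$, with heights $h_i(f,L)$, on a neighborhood of $(\bar f,\bar L)$. The functions $\phi_i:=F(v_i,f,L)$ are $C^1$, with derivative $-(v_i,\rho h_i)$. On this neighborhood, the solutions are the $v_i$ for which $\phi_i$ is least.*

(ii) *The simple pairs form an open set. If $(f,L)$ is simple, the hypotheses of (F4) hold for both signs, and $(P_{f,L+\ell})$ has a unique solution for all small $\ell\ne0$.*

**Proof.** (i) The solution set is compact by (F2) and discrete by Lemma 4.1. Take disjoint closed balls of $V$ centered at the $\bar v_i$, and minimize $F(\cdot,f,L)$ over the intersection of $K$ with the $i$th ball. The function $F-\frac12\|v\|^2$ is sequentially weakly continuous in $v$, so minimizers exist. When $(f,L)\to(\bar f,\bar L)$, they converge weakly to $\bar v_i$, with convergence of the costs, and hence strongly. They are therefore stationary, and Lemma 4.1 gives uniqueness and the Lipschitz property.

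For two nearby data $d=(f,L)$ and $d'$, we have
$$F(v_i(d'),d')-F(v_i(d'),d)\le\phi_i(d')-\phi_i(d)\le F(v_i(d),d')-F(v_i(d),d).$$
With (F1), this gives the derivative of $\phi_i$. The last assertion follows from (F2).

(ii) Openness follows from (i). So does uniqueness for small $\ell\neq0$, since $\partial_L(\phi_1-\phi_2)\ne0$ when $m=2$.

Let $s$ be the state of a solution, and let $z,w\in V_1(s)$. Let $c$ attain the minimum in (2) for $(z,\ell)$, and let $c'$ be the mean of $w$ over $D_1(s)$. Use $c\pm c'$ in (2) for $z\pm w$, together with $(\alpha+\beta)_+^2+(\alpha-\beta)_+^2\le2\alpha_+^2+2\beta^2$. This yields
$$Q(z+w,\ell)+Q(z-w,\ell)-2Q(z,\ell)\ge2(1-\rho\kappa_1(s))\|w\|^2.$$
Thus $Q(\cdot,\ell)$ is continuous and strongly convex on the closed convex cone $\mathcal C\subset V_1(s)$, and $(SP_\pm)$ has a unique solution. Finally, $Q(z,0)\ge(1-\rho\kappa_1(s))\|z\|^2$ on $\mathcal C$. □

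## 5. Regular states

A state $s$ is *regular* if every $z\in V_1(s)$ vanishes a.e. on $\{v=\Phi\}\cup\{v=h\}$. This property does not involve $\rho$. It refers to Lebesgue measure rather than capacity, and does not require $\mathcal C$ to be a subspace.

We need a theorem of Ambrosio, Ponce and Rodiac [2, Theorem 1.1]: *if $w\in L^1_{\rm loc}$ and $\Delta w$ is a locally finite measure, then the density $\Delta_aw$ of its absolutely continuous part vanishes a.e. on each level set of $w$.* It is stated for $n\ge2$, and the case $n=1$ follows by adding a dummy variable.

**Lemma 5.1.** *For each $\rho>0$ there is a residual set of $f\in L^2$ such that all states with load $f$ are regular.*

**Proof.** For any state, $\Delta v=\lambda-x$ is a locally finite measure. By [2], $\Delta_av=\Delta_av'$ a.e. on $\{v=v'\}$. Choose a sequence of states for which the union of the contact sets $\{v=\Phi\}$ has maximal measure. This union contains every other contact set up to a null set. Patching the corresponding densities, we obtain one finite measurable function $\vartheta$ such that, for every state, $\Delta_av=\vartheta$ a.e. on $\{v=\Phi\}$.

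The density $\lambda_a\ge0$ of the absolutely continuous part of $\lambda$ thus equals $f+\vartheta+\rho(\Phi-h)_+$ a.e. on $\{v=\Phi\}$. By [2] again, it equals $f$ a.e. on $\{v=h\}$. Suppose that none of the functions
$$f,\qquad f+\vartheta,\qquad f+\vartheta+\rho\Phi\chi_{\{\Phi<\infty\}}$$
is constant on a set of positive measure. Then $\lambda_a>0$ a.e. on both sets, whatever the value of $h$. Approximation by nonnegative test functions and Fatou's lemma give $\int\lambda_a|z|\le\langle\lambda,|z|\rangle$, so the state is regular.

It remains to check that, for a finite measurable $\theta$ and an integer $k\geq1$, the set of $f$ such that $f+\theta$ is constant on a set of measure at least $1/k$ is closed and nowhere dense. Let $f_j\to f$ be a sequence in this set. The associated constants are bounded, so we may assume that they converge and that $f_j\to f$ a.e. The upper limit of the associated sets has measure at least $1/k$, and $f+\theta$ is a.e. constant on it. This proves closedness. Next, with $\omega_1$ the first coordinate, the functions
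$$f_\varepsilon:=\varepsilon\lfloor(f+\theta)/\varepsilon\rfloor+\varepsilon\omega_1-\theta$$
converge uniformly to $f$, and all level sets of $f_\varepsilon+\theta$ are null. □

Near a regular state, the variation of the water depth is of finite rank, up to a small remainder and to terms whose sign we will be able to control.

**Lemma 5.2.** *Let $\bar s$ be regular and $\varepsilon>0$. There exist an open ball $U$ of states centered at $\bar s$, measurable sets $Z,D\subset\Omega$, and a bounded linear operator $P:V\times L^2\to L^\infty$ of finite rank, such that for all $s,s'\in U$,*
$$|\chi_Zz|_2\le\varepsilon\|z\|\quad\text{for all }z\in V_1(s),\tag{11}$$
$$\delta g=P(\delta v,\delta x)-\chi_D\,\delta h+\chi_Z\big(\alpha\,\delta v+(1-\alpha)\delta h\big)+r.\tag{12}$$
*Here the functions $\alpha$ and $r$ depend on $s,s'$, and satisfy $0\le\alpha\le1$ and $|r|_\infty\le\varepsilon|\delta x|_2$.*

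**Proof.** Let $Z_0:=\{\bar v=\Phi\}\cup\{\bar u=0\}$. By regularity, Lemma 3.1(i) and the compactness of $V\subset L^2$, inequality (11) holds with $Z_0$ and $\varepsilon/2$ if $U$ is small. Since $V\subset L^4$, there is $m>0$ such that (11) holds whenever $\operatorname{meas}(Z\setminus Z_0)\le2m$.

By (1), there are $j$ and $b>0$ such that
$$B_0:=\{\Phi_j-\bar v>2b\}\cap\{|\bar u|>b\}$$
covers $\Omega\setminus Z_0$ except for a set of measure at most $m$. Shrink $U$ so that $|v-\bar v|_\infty+|h-\bar h|<b$ on $U$. The function
$$\zeta:=\min\{1,(\Phi_j-\bar v-b)_+/b\}\in V$$
equals $1$ on $B_0$, and $v+b\zeta\le\max(v,\Phi_j)$ for $s\in U$. By (5), $\langle\lambda,\zeta\varphi\rangle=0$ for all $s\in U$ and $\varphi\in C_c^\infty(\mathbb R^n)$.

Set $w:=\delta v$ and extend all functions by zero. We have just seen that $a(w,\zeta\varphi)=\int\delta x\,\zeta\varphi$, that is,
$$-\Delta(\zeta w)=\zeta\,\delta x-\nabla\zeta\cdot\nabla w-\operatorname{div}(w\nabla\zeta)\quad\text{in }\mathcal D'(\mathbb R^n).$$
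Let $n=2$, and let $G$ be the fundamental solution of $-\Delta$. Since $\zeta w$ has compact support,
$$\zeta w=G*(\zeta\,\delta x-\nabla\zeta\cdot\nabla w)-\nabla G*(w\nabla\zeta).$$
The kernels $G(\omega-\omega')\zeta(\omega')$ and $G(\omega-\omega')\nabla\zeta(\omega')$ belong to $L^2(\Omega\times\Omega)$, and $\nabla G(\omega-\omega')\cdot\nabla\zeta(\omega')$ belongs to $L^{4/3}(\Omega\times\Omega)$. By Fubini's theorem and $V\subset L^4$, they define a strongly measurable map $\Lambda:B_0\to(V\times L^2)^*$, independent of $s,s'$, such that
$$\delta v(\omega)=\Lambda(\omega)(\delta v,\delta x)\quad\text{for a.e. }\omega\in B_0.$$
For $n=1$, evaluation at $\omega$ provides such a map.

By Egorov's theorem, there is $B\subset B_0$, with $\operatorname{meas}(B_0\setminus B)\le m$, on which $\Lambda$ is a uniform limit of finitely valued measurable maps. As $\|\delta v\|\le C|\delta x|_2$, one of them, say $\Lambda'$, satisfies $|\delta v-\Lambda'(\delta v,\delta x)|\le\varepsilon|\delta x|_2$ a.e. on $B$, for all $s,s'\in U$. Set
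$$Z:=\Omega\setminus B,\quad B_+:=B\cap\{\bar u>0\},\quad D:=B_+\cup Z,\quad P:=\chi_{B_+}\Lambda'.$$
We have $\delta g=\delta v-\delta h$ on $B_+$, and $\delta g=0$ on $B\setminus B_+$. On $Z$, we have $\delta g=\alpha(\delta v-\delta h)$ with $0\le\alpha\le1$. This proves (12). □

## 6. Finite-dimensional reduction

Fix $f_1\in L^2$. Let $E\subset L^\infty$ be a finite-dimensional space containing the Dirichlet eigenfunctions of $-\Delta$ with eigenvalue at most $2\rho$. We give $E$ the scalar product of $L^2$. The orthogonal projection $\Pi$ onto $E$ satisfies
$$\rho|w-\Pi w|_2^2\le\tfrac12\|w\|^2\quad\text{for all }w\in V.\tag{13}$$
Let $\mathcal M$ be the set of states whose load has the form $f_1+e$, with $e\in E$. We describe $\mathcal M$ by two systems of coordinates. The first is a variant of the classical reduction to low modes; see Amann [1]. For $(y,L)\in E\times(0,\infty)$, set
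$$\psi(y,L):=\min_{v\in K}\Big\{F(v,f_1,L)+\frac\rho2|\Pi v-y|_2^2\Big\}.\tag{14}$$

**Lemma 6.1.** *The map $s\mapsto(y,L):=(\Pi v+e/\rho,L)$ is a locally bi-Lipschitz bijection from $\mathcal M$ onto $E\times(0,\infty)$, and $e=\nabla_y\psi(y,L)$. The state $s$ is a local solution if and only if $y$ is a local minimum point of $y'\mapsto\psi(y',L)-\int ey'$.*

**Proof.** At fixed $L$, (10) gives $|\delta g|_2^2\le\int\delta g\,\delta v$, and hence $\int\delta g\,\delta v\le|\delta v|_2^2$. By (13), the cost in (14) is strongly convex with modulus $1/2$. Its derivative is locally Lipschitz in $(v,y,L)$, so its minimizer $v(y,L)$ is locally Lipschitz, and $\nabla_y\psi=\rho(y-\Pi v(y,L))$. The optimality condition of (14) says exactly that $v$ is stationary for the load $f_1+\rho(y-\Pi v)$. This proves the first assertion.

For all $v'$ and $y'$,
$$F(v',f_1,L)+\frac\rho2|\Pi v'-y'|_2^2-\int ey'=F(v',f_1+e,L)+\frac\rho2\Big|y'-\Pi v'-\frac e\rho\Big|_2^2-\frac{|e|_2^2}{2\rho}.$$
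Take $v'=v(y',L)$ to obtain the "only if" part, and $y'=\Pi v'+e/\rho$ to obtain the "if" part. □

The second system of coordinates is adapted to the order.

**Lemma 6.2.** *There is $\varepsilon_0>0$, depending only on $\Omega$ and $\rho$, with the following property. Let $U,Z,D,P$ be as in Lemma 5.2 with $\varepsilon\le\varepsilon_0$, and assume that $E$ also contains $1$, $\chi_D$ and the range of $P$. Then there is a map $q:\mathcal M\cap U\to E$ such that $s\mapsto(q,h)$ is bi-Lipschitz onto its image, and*
$$h-h'>|q-q'|_\infty\quad\Longrightarrow\quad s\prec s'.\tag{15}$$

**Proof.** Let $0<\varepsilon\le\eta\le1$, and define the Lipschitz map
$$q:=\frac2\eta\big(e+\rho P(v,x)-\rho h\chi_D-\eta h\big)\in E.$$
Since $\delta x=\delta e+\rho\,\delta g$, relation (12) becomes
$$\delta x=\eta\,\delta h+\frac\eta2\,\delta q+\rho\chi_Z\big(\alpha\,\delta v+(1-\alpha)\delta h\big)+\rho r.\tag{16}$$
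Put $\sigma:=\max(|\delta h|,|\delta q|_\infty)$. Below, $C$ depends only on $\Omega$ and $\rho$. Applying (11) to $(\delta v)_\pm$, we get $|\chi_Z\delta v|_2\le\varepsilon\|\delta v\|$. Hence (16) gives $|\delta x|_2\le C\sigma+C\varepsilon|\delta x|_2$. For small $\varepsilon$, it follows that
$$|\delta x|_2\le C\sigma,\qquad|r|_\infty\le C\varepsilon\sigma.$$
This proves the bi-Lipschitz property. Next, (6) and (16) give
$$\|\delta v\|^2\le C\eta\sigma\|\delta v\|+\rho\varepsilon^2\|\delta v\|^2.$$
If $\rho\varepsilon^2\le1/2$, then $\|\delta v\|\le C\eta\sigma$, and (7) yields $|\delta v|_\infty^2\le C\eta\sigma^2$. Choose $\eta$ so that $|\delta v|_\infty\le\sigma/2$. Then choose $\varepsilon_0\le\eta$ meeting the previous requirements and such that $\rho|r|_\infty\le\eta\sigma/4$.

Assume now that $-\delta h>|\delta q|_\infty$, so that $\delta h=-\sigma<0$. Then $\delta u\ge\sigma/2$, and (16) gives
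$$\delta x\le-\eta\sigma/4+\rho\chi_Z(\delta v)_+.$$
By (6) and (11), $\|(\delta v)_+\|^2\le\rho\varepsilon^2\|(\delta v)_+\|^2$. Thus $(\delta v)_+=0$ and $\delta x\le-\eta\sigma/4$. □

We now make some choices that do not depend on $\rho$. Fix a countable dense set $\mathcal F\subset L^2$. For each $\varepsilon=1/k$, select countably many quadruples $(U,Z,D,P)$ from Lemma 5.2, such that the concentric balls of half radius cover all regular states. This is possible because $L^2\times\mathbb R$ is separable. Let $\mathcal E$ be the countable family of spaces spanned by $1$, $\chi_D$, the range of $P$ and the first $m$ Dirichlet eigenfunctions, for all selected quadruples and all $m$.

Define $\mathcal R$ as the set of $\rho>0$ for which there is a resonant pair $s\prec s'$ such that the load of $s$ lies in $f_1+E$, for some $f_1\in\mathcal F$ and $E\in\mathcal E$.

**Lemma 6.3.** *The set $\mathcal R$ is at most countable. If $\Phi=+\infty$, then $\mathcal R\subset\{\mu(\Omega)\}$.*

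**Proof.** Since $-\Delta v\le x$, the function $g$ of any state is bounded. By Lemma 3.1, it depends continuously on the state, with values in $L^\infty$. Hence the closed subspace $Y\subset L^\infty$ spanned by all these functions and by all $E\in\mathcal E$ is separable. The set $X:=(\mathcal F+Y)\times\mathbb R$ therefore has a countable subset $X_0$ that is dense for uniform convergence.

Let $\rho\in\mathcal R$, with associated pair $s\prec s'$. Then $s=(f+\rho g,h)\in X$. For small $t>0$, Lemma 3.1 gives $s\prec(x-t^2,h-t)\prec s'$, and the middle state belongs to $X$. Hence some $s''\in X_0$ satisfies $s\prec s''\prec s'$, and $\rho=1/\kappa_1(s'')$ by (8). The second assertion is Lemma 3.3(ii). □

## 7. When is a local solution degenerate?

The image of a Lipschitz hypersurface of $E\times\mathbb R$ under a Lipschitz map into $E$ may have positive measure. The next lemma shows that the part of this image coming from local minima is null, provided all local minima lie on one side of the hypersurface.

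**Lemma 7.1.** *Let $E\neq\{0\}$ be a Euclidean space and $O\subset E\times\mathbb R$ an open set. Let $\psi:O\to\mathbb R$ be continuous, with a locally Lipschitz partial gradient $e:=\nabla_y\psi$. Let $M$ be the set of $(y,L)\in O$ such that $y$ is a local minimum point of $\psi(\cdot,L)$ minus some linear function. Assume that $(q,\xi):O\to E\times\mathbb R$ is locally bi-Lipschitz and that $\xi\le0$ on $M$. Then $e(M\cap\{\xi=0\})$ has measure zero in $E$.*

**Proof.** The statement is local. We may assume that $e$ is Lipschitz with constant $\Lambda$ and, by invariance of domain, that $(q,\xi)$ is bi-Lipschitz onto an open set. Let $\Theta$ be its inverse, and $\Theta_0:=\Theta(\cdot,0)$. By Rademacher's theorem and the area formula, it suffices to exclude the following situation: $\Theta_0(\bar q)\in M$, both $\Theta_0$ and $e\circ\Theta_0$ are differentiable at $\bar q$, and the derivative of the latter is invertible.

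After translations and subtraction of an affine function of $y$, we have $\bar q=0$, $\Theta_0(0)=0$, $\psi(0)=0$ and $e(0)=0$. The range of $D\Theta_0(0)$ is a hyperplane $T=\ker\nu$, where $\nu$ is a linear form. Below, $c$ and $C$ denote positive constants. As $p\to0$,
$$\xi(p)=o(|p|)\ \text{ and }\ |e(p)|\ge c|p|\ \text{ on }T,\qquad\nu(p)=o(|p|)\ \text{ on }\{\xi=0\}.\tag{17}$$

The points $p_t:=\Theta(0,t)$, for small $t>0$, satisfy
$$c|p_t|\le t=\xi(p_t)\le C|\nu(p_t)|+o(|p_t|).$$
By continuity, after changing the sign of $\nu$ if needed, $\nu(p_t)\ge\beta_0|p_t|$ for some $\beta_0>0$. Let $0<\beta<\beta_0$. By (17), the intersection of the convex cone $\{\nu(p)>\beta|p|\}$ with a small ball does not meet $\{\xi=0\}$, and it contains some $p_t$. Hence, for every $\beta>0$,
$$\xi>0\quad\text{on }\{p;\ \nu(p)>\beta|p|\}\text{ near }0.\tag{18}$$

Identify $E$ with $E\times\{0\}$, and let $T_0:=T\cap E$. Since $0\in M$, we have $\psi\ge0$ near $0$ in $E$. As in Glaeser's inequality [10], a gradient step gives
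$$0\le\psi(\tau-e(\tau)/\Lambda)\le\psi(\tau)-|e(\tau)|^2/(2\Lambda)$$
for small $\tau\in E$. By (17), $\psi(\tau)\ge c|\tau|^2$ for $\tau\in T_0$ with $|\tau|\le r$, where $r$ is small.

Choose $d$ with $\nu(d)=1$, taking $d\in E$ if $T_0\ne E$. For small $t\ge0$, let $\tau_t$ minimize $\psi(td+\tau)$ over $\tau\in T_0$, $|\tau|\le r$, and let $m(t)$ be the minimal value. As $e$ is Lipschitz,
$$\psi(td+\tau)-\psi(td)\ge\psi(\tau)-Ct|\tau|\ge c|\tau|^2-Ct|\tau|.$$
Thus $|\tau_t|\le Ct$. By (18), there is a small $t_0>0$ such that
$$|\tau_t|<r\quad\text{and}\quad td+\tau_t\notin M,\qquad0<t\le t_0.\tag{19}$$

If $T_0=E$, then $td+\tau_t\in M$ by construction, contradicting (19). Otherwise $d\in E$, the function $m$ is continuous, and $0\le m(t)\le Ct^2$. If $m(t_0)=0$, then $t_0d+\tau_{t_0}$ is a local minimum point of $\psi$ in $E$, again contradicting (19). If $\sigma:=m(t_0)/t_0>0$, the function $m(t)-\sigma t$ vanishes at $0$ and $t_0$, and is negative for small $t>0$. It attains its minimum over $[0,t_0]$ at an interior point $t$. Then $td+\tau_t$ is a local minimum point of $\psi-\sigma\nu$ in $E$, which contradicts (19) once more. □

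**Proposition 7.2.** *Let $\rho>0$, and let $\Sigma(f)$ be the set of $L>0$ for which $(P_{f,L})$ has a degenerate local solution. For a residual set of $f\in L^2$, the set $\Sigma(f)$ is empty if $\rho\notin\mathcal R$, and has Hausdorff dimension zero if $\rho\in\mathcal R$.*

**Proof.** Fix $\varepsilon=1/k\le\varepsilon_0$ and one of the quadruples $(U,Z,D,P)$ selected for this $\varepsilon$. Take $E\in\mathcal E$ satisfying the hypotheses of Lemma 6.2, and $f_1\in\mathcal F$. By Lemma 6.1, we identify $\mathcal M\cap U$ with an open set $O$ of pairs $(y,L)$. The set $M$ of Lemma 7.1 is then the set of local solutions in $O$. Let $B\subset M$ consist of the degenerate ones.

*Step 1.* Let $B'$ be the set of $s\in B$ such that $h-h'\le|q-q'|_\infty$ for all $s'\in M$. If $B'\ne\emptyset$, the function
$$\gamma(\tilde q):=\sup_{s\in B'}\big(h(s)-|\tilde q-q(s)|_\infty\big)$$
is finite and Lipschitz on $E$. Set $\xi:=\gamma(q)-h$. Then $(q,\xi)$ is locally bi-Lipschitz on $O$, $\xi\le0$ on $M$, and $\xi=0$ on $B'$. By Lemma 7.1, $e(B')$ is null.

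If $s\in B\setminus B'$, there is $s'\in M$ with $h-h'>|q-q'|_\infty$. By (15) and Lemma 3.2(i), the pair $s\prec s'$ is resonant. Consequently, if $\rho\notin\mathcal R$, then $B=B'$ and $e(B)$ is null.

*Step 2.* For arbitrary $\rho$, we claim that for a.e. $e\in E$ the states of $B$ with load $f_1+e$ have at most countably many volumes.

Let $O_0$ be the set of points of $O$ having a neighborhood whose image under $s\mapsto(e,L)$ lies in an affine hyperplane of $E\times\mathbb R$. The image of $O_0$ is covered by countably many hyperplanes. For a.e. $e$, each of them meets $\{e\}\times\mathbb R$ in at most one point.

Let $s\in B\setminus B'$, with $s'$ as in Step 1. The points $s''\in O$ such that
$$h-h''>|q-q''|_\infty,\qquad h''-h'>|q''-q'|_\infty$$
form an open set. This set is contained in $O_0$, by (15) and (8); note that $\Pi z\ne0$ by (13). The second inequality holds for all $s''$ within some distance $1/j$ of $s$.

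Sort the points of $B\setminus(B'\cup O_0)$ according to $j$, and split each class into countably many sets of diameter less than $1/j$. On each of these sets, $|\delta h|\le|\delta q|_\infty$, so the state, and hence $e$, is a Lipschitz function of $q$. By the area formula, almost every fiber of a Lipschitz map from a subset of $E$ into $E$ is at most countable. With Step 1, this proves the claim.

*Step 3.* Let $U'$ be the closed ball concentric with $U$ and of half radius. Let $A_j$ be the set of degenerate states in $U'$ for which $v$ minimizes $F(\cdot,f,L)$ over $\{v'\in K;\ \|v'-v\|<1/j\}$. It is closed, by Lemma 3.2(i) and the continuity of $F$.

A sequence in $A_j$ whose loads converge has a convergent subsequence. Indeed, $(v,h)$ is bounded in $V\times\mathbb R$, so along a subsequence $h$ converges, and $g$ and $x=f+\rho g$ converge in $L^2$. Let $\Sigma_{U,j}(f)$ be the set of volumes of the states in $A_j$ with load $f$. It follows that $\{f;\ \Sigma_{U,j}(f)\subset W\}$ is open for every open $W\subset\mathbb R$.

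If $\rho\notin\mathcal R$, Step 1 and the density of $\mathcal F$ show that $\Sigma_{U,j}(f)$ is empty for a dense set of $f$, and this set is open. If $\rho\in\mathcal R$, consider for each integer $m\ge1$ the loads for which $\Sigma_{U,j}(f)$ can be covered by open intervals $I_i$ with $\sum_i|I_i|^{1/m}<1/m$. They form an open set, which is dense by Step 2. On the intersection of these sets, $\Sigma_{U,j}(f)$ has Hausdorff dimension zero.

Finally, for the loads of Lemma 5.1 all states are regular, so $\Sigma(f)$ is the union of the countably many sets $\Sigma_{U,j}(f)$. □

## 8. Sensitivity analysis

It remains to limit the coexistence of solutions.

**Lemma 8.1.** *Let $\rho>0$. For a residual set of $f\in L^2$, every pair $(f,L)\in\mathcal N$ is simple.*

**Proof.** Let $(\bar f,\bar L)\in\mathcal N$, with the notation of Proposition 4.2. We may assume that $m\ge2$, since otherwise all nearby pairs are simple.

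No three of the points $(\bar v_i,\bar h_i)$ are collinear. Indeed, assume that the second is a strict convex combination of the first and the third. Then $\bar g_2$ is at most the same combination of $\bar g_1$ and $\bar g_3$. The three integrals are equal, so equality holds a.e., which forces $\bar u_1\bar u_3\ge0$ a.e. Hence $(v-h)_+$ is affine along the segment, and has integral $\bar L$. The cost is therefore a polynomial of degree at most two on the segment. It takes its minimal value at three points, so it is constant. This contradicts the finiteness of the solution set.

Let $E$ now be the span of the $\bar v_i$, and $\Pi$ the $L^2$ projection onto $E$. On an open neighborhood of $(\bar f,\bar L)$, the points $(\Pi v_i,\rho h_i)$ remain distinct, and no three are collinear. Restrict the $\phi_i$ to the intersection of this neighborhood with $(f_1+E)\times\mathbb R$, where $f_1\in L^2$ is arbitrary. Their gradients are $-(\Pi v_i,\rho h_i)$.

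For distinct indices, $\{\phi_i=\phi_j=\phi_l\}$ is a $C^1$ submanifold of dimension $\dim E-1$, so its projection onto $f_1+E$ is null. The set $\{\phi_i=\phi_j\}$ is a $C^1$ submanifold of dimension $\dim E$. Its points with $h_i=h_j$ are critical points of the projection, and their image is null by Sard's theorem for $C^1$ maps in equal dimensions.

Take a smaller neighborhood that is the product of a closed ball and a compact interval. Within it, every nonsimple pair belongs to one of the closed sets $\{\phi_i=\phi_j=\phi_l\}$ or $\{\phi_i=\phi_j,\ h_i=h_j\}$. Their projections onto $L^2$ are closed, and have empty interior by the above. Countably many such neighborhoods cover $\mathcal N$. □

**Theorem 8.2.** *Let $\Omega$ and $\Phi$ be as in Section 1. There is an at most countable set $\mathcal R\subset(0,\infty)$, contained in $\{\mu(\Omega)\}$ if $\Phi=+\infty$, with the following properties.*

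(i) *Let $\rho\notin\mathcal R$. For a residual set of $f\in L^2(\Omega)$, and for every $L>0$:*

- (a) *every local solution of $(P_{f,L})$ is nondegenerate;*
- (b) *there is either one solution, or two solutions with different heights;*
- (c) *both problems $(SP_\pm)$ have a unique solution, $(P_{f,L+\ell})$ has a unique solution for small $\ell\ne0$, and the expansions (3) and (4) hold for both signs.*

*For these loads, the volumes with two solutions have no accumulation point in $(0,\infty)$. On their complement, the solution is a locally Lipschitz function of $L$ with values in $H_0^1(\Omega)$.*

(ii) *Let $\rho\notin\mathcal R$, and let $I\subset(0,\infty)$ be compact. The loads $f$ such that $(f,L)$ is simple for all $L\in I$ form an open dense subset of $L^2(\Omega)$. For them, (b) and (c) hold at every $L\in I$.*

(iii) *Let $\rho\in\mathcal R$. For a residual set of $f\in L^2(\Omega)$, properties (a)–(c) hold for all $L>0$ outside a set of Hausdorff dimension zero.*

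**Proof.** Take $\mathcal R$ as in Lemma 6.3, and $f$ in the residual sets of Proposition 7.2 and Lemma 8.1. If $L\notin\Sigma(f)$, then (a) holds. Thus $(f,L)\in\mathcal N$, and this pair is simple. This gives (b), and (c) follows from Proposition 4.2(ii) and (F4). The description of $\Sigma(f)$ in Proposition 7.2 now yields (iii) and the first part of (i). The last part of (i) follows from (c) and Proposition 4.2(i).

The set in (ii) is dense by (i) and Baire's theorem. It is open because the simple pairs form an open set and $I$ is compact. □

**Remark 8.3.** By (ii), if $\rho\notin\mathcal R$ and $I$ is compact, every load can be approximated in $L^2$ by smooth loads for which (3) and (4) hold throughout $I$.

## 9. Examples

In both examples $\Phi=+\infty$. The first shows that $\mathcal R$ cannot always be taken empty.

**Example 9.1.** Let $\Omega=(0,\pi)^2$ and $\rho=\mu:=\mu(\Omega)$. Denote by $[w]$ the mean of $w$ over $\Omega$. The function
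$$w=\sin\omega_1\sin\omega_2-\tfrac15(\sin3\omega_1\sin\omega_2+\sin\omega_1\sin3\omega_2)$$
satisfies $\|w\|^2=\frac7{10}\pi^2$ and $\operatorname{var}_\Omega(w)=\frac{27}{100}\pi^2-(\frac{52}{15\pi})^2$. Hence $\mu<5$, and $5$ is the second Dirichlet eigenvalue.

The operator $Aw:=-\Delta w-\mu(w-[w])$ has a nontrivial kernel in $V$. A nonzero element of this kernel with zero mean would be a Dirichlet eigenfunction that changes sign and has eigenvalue less than $5$. So the kernel is spanned by one function $z$, with $[z]\ne0$. At fixed volume, (10) gives $\int\delta g\,\delta v\le\operatorname{var}_\Omega(\delta v)$, so $F$ is convex in $v$.

For $f$ close in $L^2$ to the constant $-\mu$, choose $L$ close to $\pi^2$ such that $\int(f+\mu L/\pi^2)z=0$. By the Fredholm alternative, $Av=f+\mu L/\pi^2$ has a solution that is small in $L^\infty$. For small $t$, the displacement $v+tz$ is entirely wet, with height $[v+tz]-L/\pi^2$. It is stationary, and hence optimal. Thus, for every load in an open set, there is a volume with a segment of solutions.

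The second example shows that a special load may be exceptional at all volumes. Nonuniqueness in the plasma problem goes back to Schaeffer [16].

**Example 9.2.** Let $\Omega$ be an annulus and $f=0$. By [6, Lemma 10.1],
$$F(v,0,L)=\min\Big\{\tfrac12\|v\|^2-\rho\int v\gamma+\tfrac\rho2|\gamma|_2^2;\ \gamma\in L^2,\ \gamma\ge0,\ \int\gamma=L\Big\}.$$
Radial functions satisfy $|v|_\infty\le C\|v\|$, so their cost is at least $-C\rho^2L^2$. Now take $\gamma=\rho L/\pi$ on a disc of radius $\rho^{-1/2}$ with fixed center in $\Omega$, $\gamma=0$ elsewhere, and $v=\rho(-\Delta)^{-1}\gamma$. The logarithmic singularity of the Green function gives
$$\operatorname{val}(0,L)\le\rho^2L^2\Big(C-\frac1{8\pi}\log\rho\Big).$$
For all large $\rho$ and all $L>0$, no solution is radial. By rotation, every solution belongs to a continuum of solutions with the same height. The hypotheses of (F4) therefore fail at every volume. If $\rho\ne\mu(\Omega)$, Theorem 8.2 provides arbitrarily small loads for which they hold at every volume.
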